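# Statistical Query Learning Below the Quadratic Bound: The Exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szörényi characterized strong learnability from statistical queries under a fixed distribution by a dimension $d$, the size of the largest almost equiangular system in the class. He showed that $O(d\max\{d,1/\epsilon\})$ queries suffice for accuracy $1-\epsilon$. We lower this to $\tilde O(d^{3/2}+\sqrt\epsilon\,d^2)$ for every class, using a randomized improper learner with inverse polynomial tolerance. For classes whose concepts are at least $\epsilon/2$ apart we give a deterministic learner with $\tilde O(d^{3/2})$ queries. The exponent $3/2$ is optimal, whereas proper learners may need $\Omega(d^2)$ queries. The upper bounds rest on a geometric Ramsey theorem: any $\exp(\tilde O(d^{3/2}))$ unit vectors include $d$ whose pairwise inner products agree up to $1/d$.

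## 1 Introduction

In Kearns's *Statistical Query model* (SQ model) [13] the learner receives estimates of expectations in place of labeled examples. For a fixed and known distribution, Blum et al. [7] characterized weak learnability by the number of almost uncorrelated concepts in the class. Characterizations of strong learnability were given by Simon [17], Feldman [11] and Szörényi [18]. Szörényi's dimension $d_0$ counts concepts whose pairwise correlations are almost equal and bounded away from 1. His main result is that $d_0$ and the learning complexity are polynomially related. Its upper bound [18, Theorem 7] says that, with $d=d_0(\mathcal F,1-\epsilon/2)$, a proper consistent learner reaches accuracy $1-\epsilon$ after $4d\max\{d+1,1/\epsilon\}$ queries of tolerance $\min\{1/(4d+4),\epsilon/4\}$.

We improve this upper bound. Every class can be learned by a randomized algorithm with $\tilde O(d^{3/2}+\sqrt\epsilon\,d^2)$ queries of tolerance $\min\{\tilde\Omega(d^{-5/4}),\epsilon/4\}$ (Theorem 12). Up to logarithms, this saves a factor of at least $\min\{\sqrt d,1/\sqrt\epsilon\}$. If distinct concepts have correlation at most $1-\epsilon/2$, then a deterministic algorithm needs only $\tilde O(d^{3/2})$ queries of tolerance $\min\{\tilde\Omega(d^{-3/2}),\epsilon/4\}$ (Theorem 11). No learner with inverse polynomial tolerance can improve the exponent $3/2$, and no proper learner can improve the exponent 2 (Theorem 13).

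There are two limitations. Our tolerances are smaller than that of [18]. Also, for classes that are not separated our bound is known to be tight only when $\epsilon=O(1/d)$, and it gives no gain when $\epsilon$ is constant.

The main work is to bound the size of a separated class in terms of $d_0$. Ramsey's theorem gives $\exp(O(d^2\log d))$. We show that the correct bound is $\exp(\tilde\Theta(d^{3/2}))$.

**Related work.** Feldman's characterizations [11, 12] use other dimensions. Their upper bounds contain a factor $1/\tau^2$, which is already of order $d^2$ at the tolerance $\tau$ of [18]. Brukhim et al. [8] generalize $d_0$ to a dissimilarity dimension $\mathsf d$ and learn with $O(\mathsf d^{3/2}\log(1/\epsilon))$ exactly answered queries. The equality of the exponents is a coincidence: their bound on $\mathsf d$ is quadratic in $d_0$, and their learner is proper, so our $\Omega(d^2)$ lower bound applies to it. We know of no earlier subquadratic bound in terms of $d_0$.

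On the geometric side, Bartal et al. [6] study almost equilateral subsets of metric spaces, and our lower bound construction is a form of metric composition as used there. Zakharov [19] finds many orthogonal vectors in dense subsets of a sphere. In our setting there is neither a dimension nor a density to work with.

**Borrowed tools.** Splitting a measure into concentrated pieces at a small cost in entropy is an idea of Austin [5]. Decompositions related to the Gaussian channel are due to Eldan [10] and to El Alaoui and Montanari [9]. Our pieces satisfy a strong data processing inequality [2]. See [4] for the relation of such inequalities to convex envelopes, and [14] for their relation to Poincaré inequalities. We iterate a Poincaré inequality in the manner of [1]. The randomized learner combines the consistent learner of [18] with median predictions [16], weighted majority [15] and the update step of [11].

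**Organization of the paper.** Section 2 fixes the model. Sections 3 and 4 develop the analytic tools, and Sect. 5 proves the Ramsey theorem. The learners are in Sect. 6, the lower bounds in Sect. 7, and the remaining questions in Sect. 8.

## 2 Preliminaries

We use the model of [18]. Fix a domain $X$ with a distribution known to the learner, and put $\langle f,g\rangle=\mathbb E[fg]$. *Concepts* are functions $X\to\{-1,1\}$, and $\mathcal C(X)$ is the set of all of them. A *query* $h$ with *tolerance* $\tau$ returns an arbitrary number within $\tau$ of $\langle h,f^*\rangle$, where $f^*\in\mathcal F$ is the target. An output $h$ has *accuracy* $\gamma$ if $\langle h,f^*\rangle\ge\gamma$.

We write $\mathrm{SLC}_{\mathcal F,\mathcal H}(\tau,\gamma)$ for the least worst-case number of queries from $\mathcal H$ with which a deterministic learner reaches accuracy $\gamma$. The learner is *proper* if $\mathcal H=\mathcal F$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log d$ only.

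**Definition 1 ([18]).** *$d_0(\mathcal F,\gamma)$ is the largest $d$ for which $\mathcal F$ contains $d$ concepts whose pairwise correlations have absolute value at most $\gamma$ and lie in an interval of length $1/d$.*

A set of concepts is *$\epsilon$-separated* if distinct members have correlation at most $1-\epsilon$.

**Observation 2.** Let $0<\epsilon\le1/2$ and $d\ge\max\{4,d_0(\mathcal F,1-\epsilon)\}$. Then no $\epsilon$-separated set of $d+1$ members of $\mathcal F$ has all its pairwise correlations in an interval of length $1/(d+1)$. Indeed, the sum of the members has nonnegative squared norm, so some correlation is at least $-1/d$. All correlations would then exceed $-1/2$, contradicting Definition 1.

Any $g:X\to[-1,1]$ can be written as $\sum_{j\ge1}2^{-j}g_j$ with concepts $g_j$. A query $g$ of tolerance $\tau$ can therefore be simulated by $O(\log(2/\tau))$ queries from $\mathcal C(X)$ of tolerance $\tau/2$. We use this freely.

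## 3 Regular Distributions

In Sects. 3–5 distributions have finite support in a Euclidean space. Matrices and tensors carry the Hilbert–Schmidt norm, and $\operatorname{sd}(F)=(\mathbb E\|F-\mathbb EF\|^2)^{1/2}$. The letter $C$ denotes absolute constants that may change from line to line.

Let $Z$ be an independent standard Gaussian vector. For $x\sim\rho$, let $\hat\rho$ be the law of $x+Z$. Let $H(\rho)$ be the entropy of $x$, and $I(\rho)$ the mutual information of $x$ and $x+Z$. Recall that $0\le I(\rho)\le\mathbb E\|x\|^2/2$. If $\rho$ is a random distribution with $\mathbb E\rho=\nu$, then

$$H(\nu)-\mathbb EH(\rho)=\mathbb E\,\mathrm{KL}(\rho\|\nu),\qquad I(\nu)-\mathbb EI(\rho)=\mathbb E\,\mathrm{KL}(\hat\rho\|\hat\nu),\tag{1}$$

$$\mathbb E\,\mathrm{KL}(\rho\|\mu)=\mathrm{KL}(\nu\|\mu)+\mathbb E\,\mathrm{KL}(\rho\|\nu).\tag{2}$$

Identity (2) also holds with hats.

**Definition 3.** *A distribution $\rho$ is* $\lambda$-regular *if $\lambda\,\mathrm{KL}(\hat\nu\|\hat\rho)\le\mathrm{KL}(\nu\|\rho)$ for every $\nu$ on its support.* Regular *means 2-regular.*

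Regularity is invariant under translation.

**Lemma 4.** *(i) A maximizer of $H-4I$ among the distributions on a finite set is 4-regular.*

*(ii) Every $\nu$ has a* splitting, *that is, a random regular distribution $\rho$ with finitely many values such that $\mathbb E\rho=\nu$ and $\mathbb E\,\mathrm{KL}(\rho\|\nu)\le2\,\mathbb E\,\mathrm{KL}(\hat\rho\|\hat\nu)$.*

*Proof.* Suppose that no representation of $\rho$ as a mixture increases the average of $H-\lambda I$. Given $\nu'$ on the support of $\rho$, write $\rho=t\nu'+(1-t)\rho_t$ for small $t>0$. By (1),
$$t\big(\lambda\,\mathrm{KL}(\hat\nu'\|\hat\rho)-\mathrm{KL}(\nu'\|\rho)\big)\le\mathrm{KL}(\rho_t\|\rho)=O(t^2).$$
Hence $\rho$ is $\lambda$-regular, which proves (i).

For (ii), choose a finite mixture representing $\nu$ that maximizes the average of $H-2I$. It exists because the graph of this continuous function has a compact convex hull. Its components are regular by the preceding argument. Comparing it with the trivial mixture and using (1) gives the inequality. □

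**Lemma 5.** *Let $\rho$ be regular with mean $0$ and covariance $\Sigma$, and let $x\sim\rho$.*

*(i) $\mathbb Ee^{\langle u,x\rangle}\le e^{\|u\|^2/2}$ for all $u$. In particular $\Sigma\preceq\mathrm{Id}$.*

*(ii) $\mathbb Ee^{\langle A,\,xx^\top-\Sigma\rangle}\le e^{18\|A\|^2}$ for symmetric $A$ of operator norm at most $1/4$.*

*(iii) If $\nu$ is regular with mean $v$ and covariance $\Sigma+\Delta$, then $\|v\|^2\le2\,\mathrm{KL}(\nu\|\rho)$ and $\|\Delta\|^2\le76\,\mathrm{KL}(\nu\|\rho)$.*

*(iv) Let $g$ be a smooth vector-valued function whose derivatives grow at most polynomially, and let $F(x)=\mathbb E_Zg(x+Z)$. For every $r\ge1$,*
$$\operatorname{sd}(F(x))\le\sum_{b=1}^{r-1}2^{b/2}\|\mathbb E\nabla^bF(x)\|+2^{r/2}\sup\|\nabla^rg\|.$$

*Proof.* We use the variational formula $\ln\mathbb E_\rho e^f=\sup_\nu(\mathbb E_\nu f-\mathrm{KL}(\nu\|\rho))$. Together with regularity, it gives $\mathbb E_{\hat\nu}\varphi\le\frac12\mathrm{KL}(\nu\|\rho)+\ln\mathbb E_{\hat\rho}e^\varphi$. Optimizing over $\nu$ yields
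$$\ln\mathbb E\exp\big(2\,\mathbb E_Z\varphi(x+Z)\big)\le2\ln\mathbb E\exp\varphi(x+Z).\tag{3}$$

(i) Put $\Lambda(u)=\ln\mathbb Ee^{\langle u,x\rangle}$. For linear $\varphi$, (3) reads $\Lambda(u)\le2\Lambda(u/2)+\|u\|^2/4$. Iterate this, using $\Lambda(u)=O(\|u\|^2)$ near 0.

(ii) Let $\Gamma(A)$ be the logarithm of the left side. Take $\varphi(y)=y^\top Ay/2$ and $A'=\frac12A(\mathrm{Id}-A)^{-1}$. Then $\mathbb E_Ze^{\varphi(x+Z)}=\det(\mathrm{Id}-A)^{-1/2}e^{x^\top A'x}$, so (3) gives
$$\Gamma(A)\le2\Gamma(A')+\langle2A'-A,\Sigma\rangle-\ln\det(\mathrm{Id}-A)-\operatorname{tr}A\le2\Gamma(A')+2\|A\|^2.$$
Here we used $2A'-A=A^2(\mathrm{Id}-A)^{-1}$ and $\Sigma\preceq\mathrm{Id}$. Passing from $A$ to $A'$ multiplies both norms by at most $2/3$. Iteration gives $\Gamma(A)\le2\|A\|^2\sum_{i\ge0}(8/9)^i=18\|A\|^2$.

(iii) Apply the variational formula to (i) with $u=v$. This gives the first bound. Both covariances lie between $0$ and $\mathrm{Id}$, so $\Delta$ has operator norm at most 1. Applying the formula to (ii) with $A=\Delta/36$ gives
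$$(\|\Delta\|^2-\|v\|^2)/36\le\mathrm{KL}(\nu\|\rho)+\|\Delta\|^2/72,$$
and the second bound follows.

(iv) Put $Y=x+Z$. Apply regularity to $\nu=(1+tf)\rho$ with $\mathbb Ef=0$ and let $t\to0$. This gives $\operatorname{Var}\mathbb E[f(x)\mid Y]\le\frac12\operatorname{Var}f(x)$. The adjoint operator has the same norm, so $\operatorname{Var}\mathbb E[g(Y)\mid x]\le\frac12\operatorname{Var}g(Y)$. By the Gaussian Poincaré inequality,
$$\operatorname{Var}g(Y)\le2\,\mathbb E\operatorname{Var}(g(Y)\mid x)\le2\,\mathbb E\|\nabla g(Y)\|^2.$$
Summing over the coordinates of $g$ gives $\operatorname{sd}(g(Y))\le\sqrt2\,\|\mathbb E\nabla g(Y)\|+\sqrt2\operatorname{sd}(\nabla g(Y))$. Iterate, and note that $\operatorname{sd}(F(x))\le\operatorname{sd}(g(Y))$ and $\mathbb E\nabla^bg(Y)=\mathbb E\nabla^bF(x)$. □

From now until the end of Sect. 5, $k$ is a sufficiently large integer and
$$L=\ln k,\qquad n=k^{3/2},\qquad\delta=\sqrt k\,L^3.$$
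A quantity is *negligible* if it is $O(k^{-A})$ for every constant $A$. A distribution is *admissible* if it is regular, has mean 0, and is supported in the ball of radius $2\sqrt n$.

**Lemma 6.** *Let $x$ have an admissible distribution with covariance $\Sigma$ and cumulant tensors $\kappa_j=\nabla^j\Lambda(0)$. Let $\sigma\ge\max\{\|\Sigma\|,\sqrt k\}$ and $M_j=\|\mathbb Ex^{\otimes2j}\|^{1/2}$. Then for $j\ge1$,*
$$\|\kappa_j\|\le C^j(j-1)!\sqrt n,\qquad M_j\le(Cj\sqrt\sigma)^j,\qquad M_j\le(Cnj)^{j/4}.\tag{4}$$
*Moreover, for every tensor $U$ of order $j$ and every scalar function $s$,*
$$\|\langle U,x^{\otimes j}\rangle\|_{2}\le\|U\|M_j,\qquad\|\mathbb E\,s(x)x^{\otimes j}\|\le\|s\|_2M_j.\tag{5}$$

*Proof.* Define the Appell polynomials $A_b$ by $e^{\langle u,x\rangle-\Lambda(u)}=\sum_b\langle A_b(x),u^{\otimes b}\rangle/b!$. Comparing coefficients shows that, for $b\ge1$, $\mathbb EA_b=0$ and $\mathbb E[x\otimes A_b]=\kappa_{b+1}$.

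For symmetric $U$, the polynomial $F=\langle A_b,U\rangle$ has $\mathbb E\nabla^iF=0$ for $i<b$, and $\nabla^bF=b!\,U$. Every polynomial is the Gaussian average of a polynomial of the same degree, so Lemma 5(iv) gives $\operatorname{sd}(F)\le2^{b/2}b!\,\|U\|$. Cauchy–Schwarz, applied to each coordinate of $x$, now gives $\|\kappa_{b+1}\|^2\le2^b(b!)^2\operatorname{tr}\Sigma$. This proves the first bound, as $\operatorname{tr}\Sigma\le4n$.

Since $\|\kappa_2\|\le\sigma$ and $\sqrt n\le\sigma^{3/2}$, we have $\|\kappa_j\|\le(j-1)!\,(C\sigma)^{j/2}$ for all $j$. The moment $\mathbb Ex^{\otimes2j}$ is a sum of tensor products of cumulants over the partitions $\pi$ of $[2j]$. Also $\sum_\pi\prod_{B\in\pi}(|B|-1)!=(2j)!$. Hence $M_j^2\le(2j)!\,(C\sigma)^j$, which gives the second bound.

For an independent copy $x'$, Lemma 5(i) gives $M_j^4=\mathbb E\langle x,x'\rangle^{2j}\le(Cnj)^j$. The first part of (5) follows from $\mathbb E\langle U,x^{\otimes j}\rangle^2=\langle U\otimes U,\mathbb Ex^{\otimes2j}\rangle$. The second part is its dual. □

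## 4 An Almost Orthogonal Coupling

Independent samples from admissible distributions may have inner product of order $\sqrt n=k^{3/4}$. The next lemma reduces this to about $\sqrt k$, in such a way that one vector reveals little about the first two moments of the other.

**Lemma 7.** *Let $\rho,\rho'$ be admissible, with covariances satisfying $\|\Sigma-\Sigma'\|\le\delta$. There is a coupling of $x\sim\rho$ and $y\sim\rho'$, of density at most $k^2$ with respect to $\rho\times\rho'$, such that*
$$\mathbb P\big[|\langle x,y\rangle|>CL^2\delta\big]\le C/\delta^2.\tag{6}$$
*Moreover, $\xi=\mathbb E[x\mid y]$ and $N=\mathbb E[xx^\top\mid y]-\Sigma$ satisfy, for every unit vector $u$,*
$$\mathbb E\langle\xi,u\rangle^2\le\frac{CL^2}{\delta^2},\qquad\mathbb E\|\xi\|^2+\mathbb E\|Nu\|^2\le\frac{CL^2}{\delta},\qquad\mathbb E\|N\|^2\le CL^2.\tag{7}$$

*Proof.* Put $\sigma=\|\Sigma\|$, so that $\sigma^2\le\operatorname{tr}\Sigma\le4n$.

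If $\sigma\le10\delta$, take the product coupling. Then $\xi=0$ and $N=0$. By (4), $\mathbb E\langle x,y\rangle^{2j}\le(Cj^2\delta)^{2j}$, and Markov's inequality with $j=\lceil L\rceil$ gives (6).

Assume now that $\sigma>10\delta$. Lemma 6 applies to both distributions with parameter $1.1\sigma$. Until the coupling is constructed, expectations refer to $\rho\times\rho'$. Put $\omega=L/\delta$ and $J=\lceil\sqrt k\rceil$. We shall use
$$n\omega^2\le J/L^4,\qquad(nJ)^{1/4}\omega\le2/L^2,\qquad\sqrt\sigma\,\omega\le k^{-1/8}.\tag{8}$$

*Step 1: most $x$ are good.* For fixed $x$, the variable $\langle x,y\rangle$ has variance $v_x=x^\top\Sigma'x$. Its $j$-th cumulant is $j!\,a_j(x)$, where $a_j(x)=\langle\kappa'_j,x^{\otimes j}\rangle/j!$. Call $x$ *good* if
$$\sigma^2/2\le v_x\le2\sigma^2\qquad\text{and}\qquad\sum_{j=3}^J|a_j(x)|(2\omega)^j\le\sigma^2\omega^2.$$
We claim that $x$ is good with probability $1-O(\sigma^{-2})$.

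The mean of $v_x$ is $\langle\Sigma,\Sigma'\rangle\in[0.9\sigma^2,1.1\sigma^2]$, and $\operatorname{sd}(v_x)\le C\sigma$ by Lemma 5(ii). Chebyshev's inequality handles the first condition.

Let $q=\lceil L\rceil$. Applying (5) to $(\kappa_j')^{\otimes q}$ and using (4) gives $\|a_j\|_{2q}\le\sqrt n(CLj\sqrt\sigma)^j$. By (8), the resulting bounds on the terms with $j\le L$ decrease geometrically. The sum of these terms therefore has $2q$-norm at most
$$C\sqrt n(L\sqrt\sigma\,\omega)^3=\sigma^2\omega^2\cdot CL^3\omega\sqrt{n/\sigma}\le CL^{-1/2}\sigma^2\omega^2.$$
It exceeds $\sigma^2\omega^2/2$ with probability at most $k^{-2}$. A term with $L<j\le J$ has 2-norm at most $\sqrt n(C/L^2)^j$, by (8) and the last bound in (4). The sum of these norms is negligible. This proves the claim.

*Step 2: a window at the mode.* Fix a good $x$, and let $\chi(\theta)=\mathbb E_ye^{i\theta\langle x,y\rangle}$. The entire functions
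$$\chi(\theta)\qquad\text{and}\qquad\exp\Big(-v_x\theta^2/2+\sum_{j=3}^Ja_j(x)(i\theta)^j\Big)$$
agree to order $J$ at 0. On the circle $|\theta|=2\omega$ both are bounded by $e^{Cn\omega^2}$, by Lemma 5(i) and goodness respectively. By the Schwarz lemma and (8), they differ by at most $2^{-J/2}$ when $|\theta|\le\omega$. In this range the sum in the exponent has modulus at most $\sigma^2|\theta|^3/(8\omega)$. Thus, for real $|\theta|\le\omega$,
$$|\chi(\theta)|\le e^{-\sigma^2\theta^2/8}+2^{-J/2},\qquad|\chi(\theta)-e^{-v_x\theta^2/2}|\le\frac{\sigma^2|\theta|^3}{8\omega}e^{-\sigma^2\theta^2/8}+2^{-J/2}.\tag{9}$$

Define the real functions
$$\psi(z)=\int_{-\omega}^\omega e^{i\theta z-\delta^2\theta^2/2}\,d\theta,\qquad p_x(c)=\mathbb E_y\psi(\langle x,y\rangle-c)=\int_{-\omega}^\omega e^{-i\theta c-\delta^2\theta^2/2}\chi(\theta)\,d\theta.$$
As $\delta\omega=L$, the difference between $\psi(z)$ and $\sqrt{2\pi}\,\delta^{-1}e^{-z^2/(2\delta^2)}$ is negligible, uniformly in $z$.

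Let $p^0(c)=\sqrt{2\pi/V}e^{-c^2/(2V)}$, where $V=v_x+\delta^2$. Integrating (9) gives
$$|p_x-p^0|\le\frac{C}{L\sigma},\qquad|p_x'-(p^0)'|\le\frac{C\delta}{L\sigma^3}.$$
The values $(p^0)'(\pm\delta)$ have opposite signs and modulus at least $\delta/(2\sigma^3)$. Hence there is $c_x\in[-\delta,\delta]$ with $p_x'(c_x)=0$, and it satisfies $p_x(c_x)\ge1/\sigma$. The first bound in (9) then gives
$$\frac{|p_x^{(b)}(c_x)|}{p_x(c_x)}\le\begin{cases}(Cb/\sigma)^b&\text{for }2\le b\le L,\\ C\omega^b&\text{for all }b.\end{cases}\tag{10}$$

*Step 3: a first kernel.* Put $\Psi(x,y)=\psi(\langle x,y\rangle-c_x)/p_x(c_x)$ for good $x$, and $\Psi=0$ otherwise. Then $\mathbb E_y\Psi=\mathbf 1_{\rm good}$ and $|\Psi|\le C\sigma/\delta$, and the negative part of $\Psi$ is negligible. Write $(Pf)(y)=\mathbb E_xf(x)\Psi(x,y)$. We claim that
$$\operatorname{sd}(Pf)\le C\|s\|_2\,\sigma^{\ell/2-1}\qquad\text{for }f(x)=s(x)x^{\otimes\ell},\ \ \ell\in\{0,1,2\}.\tag{11}$$

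Normalize $\|s\|_2=1$ and apply Lemma 5(iv) to $\rho'$ with $r=J$. We have
$$\mathbb E_y\nabla^bPf=(-1)^b\,\mathbb E_x\Big[\mathbf 1_{\rm good}\,s(x)\frac{p_x^{(b)}(c_x)}{p_x(c_x)}\,x^{\otimes(\ell+b)}\Big].$$
This vanishes for $b=1$. By (4), (5) and (10), the terms with $2\le b\le L$ contribute at most
$$\sum_{2\le b\le L}(Cb/\sigma)^b\big(C(\ell+b)\sqrt\sigma\big)^{\ell+b}\le C\sigma^{\ell/2-1}.$$
The terms with $L<b<J$ contribute at most $\sum_{b>L}k(C/L^2)^b$, which is negligible.

Finally, $Pf$ is the Gaussian average of the function $g$ obtained by inserting the factor $e^{\theta^2\|x\|^2/2}$ into the integral defining $\psi$. By (5),
$$\sup\|\nabla^Jg\|\le2\sigma\omega^{J+1}e^{2n\omega^2}M_{\ell+J}.$$
By (4) and (8), this is negligible even after multiplication by $2^{J/2}$. This proves (11).

*Step 4: correcting the marginals.* The function $D=P1$ has mean $1-O(\sigma^{-2})$, and $\operatorname{sd}(D)\le C/\sigma$ by (11). Let $\beta=1/D$ where $D\ge1/2$, and $\beta=0$ elsewhere. Then $\beta\le2$ and $|\beta-1|\le2|D-1|$, so $\operatorname{sd}(\beta)\le C/\sigma$. Put $\Psi_1(x,y)=\Psi(x,y)\beta(y)$.

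The marginal $\mathbb E_x\Psi_1$ is the indicator of an event of probability $1-O(\sigma^{-2})$. The other marginal is
$$\mathbb E_y\Psi_1=\mathbf 1_{\rm good}\,\mathbb E\beta+\mathbb E_y[\Psi\cdot(\beta-\mathbb E\beta)].$$
The inner product of the last term with any $s(x)$ is $\operatorname{Cov}(Ps,\beta)$. By (11), this term therefore has 2-norm $O(\sigma^{-2})$. Taking means shows that $\mathbb E\beta=1+O(\sigma^{-2})$. So both marginals of $\Psi_1$ are within $O(\sigma^{-2})$ of 1 in the 1-norm.

We now round as in [3]. Take the positive part of $\Psi_1$. Scale every row of mean greater than 1 down to mean 1, do the same for the columns, and multiply by $1-\sigma^{-2}$. The marginals now fall short of 1 by functions $r(x),r'(y)\in[0,1]$ with a common mean $\eta\in[\sigma^{-2},C\sigma^{-2}]$. Add $r(x)r'(y)/\eta$. The result $\Psi_2$ is the density of a coupling, and
$$\Psi_2\le C\sigma/\delta+\sigma^2\le k^2,\qquad\mathbb E|\Psi_2-\Psi_1|\le C\sigma^{-2}.$$
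Since $\Psi_1$ is negligible where $|\langle x,y\rangle|>2L\delta$, we obtain (6).

*Step 5: conditional moments.* Let $f$ be one of $\langle x,u\rangle$, $x$, $\langle x,u\rangle x$ and $xx^\top$. These have the form in (11), with $\|s\|_2\le1$ and $\ell=0,1,1,2$ respectively. Put $\bar f=f-\mathbb Ef$. By Lemma 5(i) and (ii),
$$\mathbb E\exp(|\langle\bar f,U\rangle|/4)\le C\qquad\text{for every unit }U.\tag{12}$$
We have $P\bar f=Pf-D\,\mathbb Ef$ and $\|\mathbb Ef\|\le C\sigma^{\ell/2}$, so $\operatorname{sd}(P\bar f)\le C\sigma^{\ell/2-1}$. The mean of $P\bar f$ is $-\mathbb E[(1-\mathbf 1_{\rm good})\bar f]$, which has norm at most $C/\sigma$ by (12) and Cauchy–Schwarz. Therefore
$$\mathbb E_y\|\mathbb E_x\Psi_1\bar f\|^2\le C\sigma^{\ell-2}.$$

Let $\zeta(y)=\mathbb E_x|\Psi_2-\Psi_1|$. Then $\zeta\le3$ and $\mathbb E\zeta\le C\sigma^{-2}$. Truncating $\langle\bar f,U\rangle$ at $100L$ and using (12) gives
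$$\|\mathbb E_x(\Psi_2-\Psi_1)\bar f\|\le100L\zeta(y)+k^{-2}.$$
Altogether $\mathbb E_y\|\mathbb E_x\Psi_2\bar f\|^2\le CL^2\sigma^{\ell-2}\le CL^2\delta^{\ell-2}$, which is (7). □

## 5 Finding Almost Equiangular Systems

We choose $k$ vectors one after another, keeping a separate regular distribution for each vector not yet chosen. Over the whole process the mean of such a distribution may move by about $\sqrt k$. The inner product of two means could thus be about $k$. The key point is that it stays near $\sqrt k$.

**Theorem 8.** *There is a constant $C_0$ such that, for every $d\ge2$, every set of at least $\exp(C_0d^{3/2}\ln^8d)$ unit vectors in a real inner product space contains $d$ distinct vectors whose pairwise inner products lie in an interval of length $1/d$.*

*Proof.* Let $k=\lceil C_1d\ln^5d\rceil$ with $C_1$ large. If $C_0$ is large enough, we can pass to a finite subset $V$ with $\ln|V|\ge10n$. Rescale its vectors to norm $\sqrt n$. We need $d$ of them with inner products in an interval of length $n/d$.

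*Centering.* Let $\mu$ maximize $H-4I$ on $V$, and let $m$ be its mean. Then $\mu$ is 4-regular. Comparison with the uniform distribution gives $H(\mu)\ge\ln|V|-2n$.

Let $B=\{x\in V:\|x-m\|^2\le n/(8d)\}$. If $|B|\ge d$, any $d$ points of $B$ will do. Otherwise the inequality
$$H(\mu)\le\ln2+\mu(B)\ln d+(1-\mu(B))\ln|V|$$
shows that $\mu(B)\le1/2$. So there is $V_0\subseteq V\setminus B$ with $\mu(V_0)\ge1/(6n)$ on which $\langle x,m\rangle$ varies by at most 1.

It suffices to find $x_1,\dots,x_d\in V_0$ with $|\langle x_i-m,x_j-m\rangle|\le CL^2\delta$ for $i\ne j$. Indeed, $CL^2\delta=CL^5n/k\le n/(8d)$ when $C_1$ is large. The points are then distinct because they avoid $B$, and their inner products lie in an interval of length $n/(4d)+2\le n/d$. From now on we translate the space so that $m=0$.

*The process.* Define
$$\Phi(\nu)=\mathrm{KL}(\nu\|\mu)-2\,\mathrm{KL}(\hat\nu\|\hat\mu).$$
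By 4-regularity, $\frac12\mathrm{KL}(\nu\|\mu)\le\Phi(\nu)\le\mathrm{KL}(\nu\|\mu)$. By (2), a splitting does not increase $\Phi$ in expectation. Splitting $\mu(\cdot\mid V_0)$, we find a regular $\rho_0$ on $V_0$ with $\Phi(\rho_0)\le\ln(6n)$.

Put $K=kL^2$, so that $\delta=L\sqrt K$. At time $t$, every index $j$ with $t<j\le k$ has a regular distribution $\rho_{j,t}$ with mean $w_{j,t}$. Initially $\rho_{j,0}=\rho_0$. The index is *active* if $\mathrm{KL}(\rho_{j,t}\|\mu)\le K$. By Lemma 5(iii), an active index has $\|w_{j,t}\|^2\le2K$, and the covariances of two active indices differ by at most $18\sqrt K\le\delta$. Hence Lemma 7 applies to their centered distributions.

In step $t=1,\dots,k$ we draw $x_t$ from $\rho_{t,t-1}$. If $t$ is active, we then do the following for every active $j>t$.

1. Couple the centered versions of $\rho_{j,t-1}$ and $\rho_{t,t-1}$ by Lemma 7. Let $\nu_j$ be the law of $w_{j,t-1}+x$ given $y=x_t-w_{t,t-1}$.
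2. Draw $\rho_{j,t}$ from a splitting of $\nu_j$, independently for different $j$.

All other distributions stay unchanged. In particular, an inactive index remains inactive.

Each $\rho_{j,t}$ is a martingale in $t$. Since $\nu_j\le k^2\rho_{j,t-1}$, identity (2) shows that one step increases $\Phi(\rho_{j,t})$ by at most $2L$ in expectation. For stopping times $t_0\le t_1<j$, optional stopping gives
$$\mathbb E\big[\mathrm{KL}(\rho_{j,t_1}\|\mu)\mid\text{history up to }t_0\big]\le2\,\mathrm{KL}(\rho_{j,t_0}\|\mu)+4kL.\tag{13}$$
In particular, each index becomes inactive with probability at most $C/L$.

*The inner product of two means.* Fix $i<j$. For $t\le i-1$, let $w_t,\Sigma_t$ be the mean and covariance of index $i$, and use primes for index $j$. Put $S_t=\langle w_t,w_t'\rangle$. We claim that
$$\mathbb P\big[i,j\text{ are active at time }i-1\text{ and }|S_{i-1}|>CL\delta\big]\le2k^{-2}.\tag{14}$$

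Condition on the history up to a stopping time $t_0$ at which both indices are active. Let $t_1$ be the first $t\ge t_0$ at which $t=i-1$, or one of the two indices is inactive, or $|S_t-S_{t_0}|>\delta$. Define
$$v_t=w_t-w_{t_0},\qquad\Delta_t=\Sigma_t-\Sigma_{t_0},\qquad Q_t=\Delta_t+v_tv_t^\top,$$
and likewise with primes. The matrix $Q_t+\Sigma_{t_0}$ is the second moment of $\rho_{i,t}$ about $w_{t_0}$, so $Q_t$ is a martingale. We have
$$S_t-S_{t_0}=\langle v_t,v_t'\rangle+\langle v_t,w'_{t_0}\rangle+\langle w_{t_0},v'_t\rangle.\tag{15}$$
By Jensen's inequality and Lemma 5(i), each of the last two terms has second moment at most $2K$ at any stopping time.

Consider step $t+1\le t_1$. If index $t+1$ is inactive, nothing changes. Otherwise, given the history and $x_{t+1}$, the increments of $Q$ and $Q'$ are independent. Their means are $G=N+\xi v_t^\top+v_t\xi^\top$ and the analogous $G'$, in the notation of Lemma 7. Expanding,
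$$\langle G,G'\rangle=\langle N,N'\rangle+2\langle\xi,N'v_t\rangle+2\langle\xi',Nv'_t\rangle+2\langle\xi,\xi'\rangle\langle v_t,v'_t\rangle+2\langle\xi,v'_t\rangle\langle\xi',v_t\rangle.$$
Here $\|v_t\|^2,\|v_t'\|^2\le8K\le\delta^2$. By (7) and Cauchy–Schwarz, the mean over $x_{t+1}$ is at most $CL^2(1+|\langle v_t,v'_t\rangle|/\delta)$. By (15),
$$\mathbb E\big[\mathbf 1_{t<t_1}|\langle v_t,v'_t\rangle|\big]\le\delta+2\sqrt{2K}\le2\delta.$$
Summing over at most $k$ steps gives $\mathbb E\langle Q_{t_1},Q'_{t_1}\rangle\le CK$.

The matrices $\Delta,\Delta'$ have operator norm at most 1. At time $t_1$ we therefore have
$$\langle v,v'\rangle^2\le\langle Q,Q'\rangle+\|v\|^2+\|v'\|^2+\|\Delta\|\,\|\Delta'\|.$$
By Lemma 5(iii) and (13), the last three terms have mean at most $CK$. With (15) this gives $\mathbb E(S_{t_1}-S_{t_0})^2\le CK$. Thus $|S_{t_1}-S_{t_0}|>\delta$ has conditional probability at most $C/L^2\le e^{-2}$.

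Start at time 0, and restart after each such exit as long as both indices are active. The probability of $\lceil L\rceil$ exits is at most $k^{-2}$.

It remains to bound the overshoot at an exit. Write
$$S_{t+1}-S_t=\langle w_{t+1}-w_t,w'_{t+1}\rangle+\langle w_t,w'_{t+1}-w'_t\rangle.$$
Condition on the history, $x_{t+1}$ and $w'_{t+1}$. Jensen's inequality, the density bound and Lemma 5(i) give $\mathbb Ee^{\langle u,w_{t+1}-w_t\rangle}\le k^2e^{\|u\|^2/2}$. If $j$ is still active, the first term thus exceeds $\delta$ in modulus with probability at most $2k^2e^{-L^2/4}$. The second term is treated in the same way. So, except with negligible probability, $S$ changes by at most $2\delta$ in every step after which both indices are active. Since $|S_0|\le CL$, (14) follows.

*Conclusion.* Suppose that $i<j$ are active at time $i-1$, with means $w,w'$. By the martingale property, the conditional law of $(x_j-w',x_i-w)$ is exactly the coupling of Lemma 7. Now
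$$\langle x_i,x_j\rangle=S_{i-1}+\langle w,x_j-w'\rangle+\langle x_i-w,w'\rangle+\langle x_i-w,x_j-w'\rangle.$$
By Lemma 5(i), the two middle terms are at most $\delta$ in modulus, except with negligible probability. The other two terms are bounded by (14) and (6). So the probability that both indices are active at time $i-1$ and $|\langle x_i,x_j\rangle|>CL^2\delta$ is at most $C/\delta^2=C/(kL^6)$.

Delete every index that became inactive, and one index from each such pair. The expected number of deletions is at most $Ck/L$. For some outcome at least $k/2\ge d$ indices remain, and they give the required points. □

**Corollary 9.** *Let $0<\epsilon\le1/2$ and $d\ge\max\{4,d_0(\mathcal F,1-\epsilon)\}$. Every $\epsilon$-separated subset of $\mathcal F$ has at most $\exp(O(d^{3/2}\log^8d))$ members.*

*Proof.* Apply Theorem 8 with $d+1$ in place of $d$, and use Observation 2. □

## 6 Strong Learning with Fewer Queries

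Both learners combine several concepts into one query. Given $m\ge1$ and $0<\alpha<1$, put $R=\sqrt{2m\ln(48m/\alpha)}$. A *merge* of at most $m$ concepts $h_i$ is the function $R^{-1}\sum_is_ih_i$ clipped to $[-1,1]$, where the $s_i$ are independent uniform signs.

**Lemma 10.** *If $u:X\to[-2,2]$ satisfies $|\langle h_i,u\rangle|\ge\alpha$ for some $i$, then a merge $g$ satisfies $|\langle g,u\rangle|\ge\alpha/(2R)$ with probability at least $1/3$.*

*Proof.* Whatever the other signs are, one of the two values of $s_i$ makes $|\sum_js_j\langle h_j,u\rangle|\ge\alpha$. By Hoeffding's inequality, the 1-norm of $\sum_js_jh_j-Rg$ has mean at most $2me^{-R^2/(2m)}=\alpha/24$. With probability at least $5/6$ it is at most $\alpha/4$. In that case clipping changes the correlation of the sum with $u$ by at most $\alpha/2$. □

**Theorem 11.** *Let $0<\epsilon\le1/2$, let $\mathcal F$ be $\epsilon/2$-separated, and let $d\ge\max\{4,d_0(\mathcal F,1-\epsilon/2)\}$. Then, for an absolute constant $c>0$,*
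$$\mathrm{SLC}_{\mathcal F,\mathcal C(X)}\Big(\min\Big\{\frac{c}{d^{3/2}\sqrt{\log d}},\ \frac\epsilon4\Big\},\ 1-\epsilon\Big)=O(d^{3/2}\log^9d).$$

*Proof.* Let $S$ be the set of concepts consistent with the answers so far. It is finite by Corollary 9. Suppose $|S|\ge8d$, and put $m=4d$ and $\alpha=1/(4d+4)$. Draw $h_0,\dots,h_m$ independently and uniformly from $S$. Call $j\in[m]$ *close* if $|\langle h_i,h_j-h_0\rangle|<\alpha$ for all $i\in[m]\setminus\{j\}$.

For distinct close $i,j$, the number $\langle h_i,h_j\rangle$ is within $\alpha$ of both $\langle h_i,h_0\rangle$ and $\langle h_j,h_0\rangle$. So all such numbers lie in an interval of length $4\alpha$. By Observation 2, the close indices carry at most $d$ distinct concepts. The expected number of repetitions among $h_1,\dots,h_m$ is at most $m^2/(2|S|)\le d$. By symmetry, the index $m$ is close with probability at most $2d/m=1/2$.

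A merge of $h_1,\dots,h_{m-1}$ is independent of $(h_0,h_m)$. By Lemma 10 and averaging, some fixed $g$ satisfies $|\langle g,f-f'\rangle|\ge\alpha/(2R)$ for at least a sixth of the pairs $(f,f')\in S^2$. Query $g$ with tolerance $\alpha/(5R)$. No such pair survives, so $|S|$ is multiplied by at most $\sqrt{5/6}$.

After $O(\log|\mathcal F|)$ such queries, each simulated by $O(\log d)$ concept queries, fewer than $8d$ candidates remain. Query each of them with tolerance $\epsilon/4$, and output one with the largest answer. Corollary 9 gives the stated bound. □

For an arbitrary class the target need not belong to any fixed finite set. We then simulate Szörényi's learner on predicted answers, and check the predictions in blocks.

**Theorem 12.** *Let $\mathcal F$ be any concept class, $0<\epsilon\le1/2$ and $d\ge\max\{4,d_0(\mathcal F,1-\epsilon/2)\}$. A randomized learner reaches accuracy $1-\epsilon$ with probability at least $1-1/d$, using*
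$$\tilde O\big(d^{3/2}+\sqrt\epsilon\,d^2\big)$$
*queries from $\mathcal C(X)$ of tolerance at least $\min\{c\,d^{-5/4}/\sqrt{\log d},\ \epsilon/4\}$, where $c>0$ is an absolute constant.*

*Proof.* Put
$$\eta=\max\Big\{\epsilon,\frac1{2d+2}\Big\},\qquad\alpha=\frac1{8d+8},\qquad m=\lceil\eta^{-1/2}\rceil,\qquad\tau=\frac{\alpha}{8R}.$$
Note that $\alpha\le\eta/4$. We first find $h\in\mathcal F$ of accuracy $1-\eta$.

Let $\mathcal A$ be the consistent learner of [18]. It always queries a member of $\mathcal F$ that fits all earlier answers within $\alpha$, and it stops when an answer is at least $1-3\eta/4$. Suppose its answers lie in $[-1,1]$ and are correct within $\alpha$. Then its queries are $\eta/2$-separated. By Observation 2, an interval of length $2\alpha$ contains at most $d$ of the non-final answers. So $\mathcal A$ stops after $O(d^2)$ queries, and its last query has accuracy $1-\eta$.

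Take a maximal $\eta$-separated set $G\subseteq\mathcal F$. By Corollary 9, $\ln|G|=\tilde O(d^{3/2})$. For each member of $G$ keep an *expert* $z:X\to[-1,1]$, initially equal to that member and of weight 1. By maximality, some expert starts with $\|z-f^*\|^2\le2\eta$. We repeat the following round.

1. Continue $\mathcal A$ from its last accepted state for $m$ queries, or until it stops or has no consistent concept. Answer each query $h_i$ by a weighted median of the numbers $\langle h_i,z\rangle$.
2. Ask the real oracle $r=O(\log d)$ independent merges of these queries, with tolerance $\tau$. An expert *errs* on a merge $g$ with answer $a$ if $|a-\langle g,z\rangle|\ge3\tau$.
3. If the experts erring on some merge hold at least $1/12$ of the weight, reject the block and fix one such merge $g$. Halve the weight of each expert erring on it, and replace that expert by $z+\tau\operatorname{sign}(a-\langle g,z\rangle)\,g$ clipped to $[-1,1]$. Otherwise accept the block.

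An update decreases $\|z-f^*\|^2$ by at least $3\tau^2$. The expert that started near $f^*$ is therefore updated at most $\eta/\tau^2$ times. Each rejection multiplies the total weight by at most $23/24$. Hence the number of rejections is
$$O(\ln|G|+\eta/\tau^2)=\tilde O(d^{3/2}+\sqrt\eta\,d^2).$$

Suppose that some median in a block is wrong by more than $\alpha$. Then experts holding at least half of the weight have $|\langle h_i,z-f^*\rangle|\ge\alpha$. By Lemma 10, each of them has $|\langle g,z-f^*\rangle|\ge4\tau$ with probability at least $1/3$, and in that case it errs whatever the oracle answers. The expected share of such experts in the weight is at least $1/6$. So each merge forces a rejection with probability at least $1/12$, and the block is accepted with probability at most $(11/12)^r$.

As long as only correct blocks are accepted, there are at most $O(d^2/m)=O(\sqrt\eta\,d^2)$ acceptances. We abort if the total number of rounds exceeds the sum of these two bounds. This sum is polynomial in $d$. So a suitable $r=O(\log d)$ makes the probability of ever accepting a wrong block at most $1/d$. Outside this event we obtain $h$.

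If $\eta=\epsilon$, output $h$. Otherwise $\eta=1/(2d+2)$, and the target lies in $\{f\in\mathcal F:\langle f,h\rangle\ge1-\eta\}$. Since $1-\langle f,f'\rangle=2\,\mathbb P[f\ne f']$ obeys the triangle inequality, all correlations within this set lie in $[1-2\eta,1]$. By Observation 2, a maximal $\epsilon/2$-separated subset of it has at most $d$ members. One of them has accuracy $1-\epsilon/2$. Query them all with tolerance $\epsilon/4$, and output one with the largest answer. It has accuracy $1-\epsilon$.

Finally, $\sqrt\eta\,d^2\le\sqrt\epsilon\,d^2+d^{3/2}$ gives the number of queries, and $m=O(\sqrt d)$ gives the tolerance. □

## 7 Proper vs. Improper Learning: Matching Lower Bounds

**Theorem 13.** *For every large $d$ there are $1/2$-separated classes $\mathcal F_1$ and $\mathcal F_2$, with $d_0(\mathcal F_i,\gamma)\le d$ for all $\gamma<1$, such that the following holds for every learner that reaches accuracy $3/4$ with probability at least $1/2$.*

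*(i) On $\mathcal F_1$ it needs $\Omega(d^{3/2}/\log(2/\tau))$ queries of tolerance $\tau\le1$.*

*(ii) If it is proper, then on $\mathcal F_2$ it needs $\Omega(d^2)$ queries, even with exact answers.*

*Proof.* Let $\mathcal K$ be a finite class with pairwise correlations in $[-1/4,1/4]$, and let $1\le\ell\le d/4$. We define a concept $f_u$ for each $u\in\mathcal K^\ell$. A random point of the new domain has the following independent parts:

- a level $s$, equal to $\ell+1$ with probability $1/2$ and otherwise uniform in $[\ell]$;
- a random point $x$ of the domain of $\mathcal K$;
- a uniform sign $b_p$ for every sequence $p$ of at most $\ell$ members of $\mathcal K$.

Let $f_u$ take the value $u_s(x)\,b_{u_1\dots u_{s-1}}$ if $s\le\ell$, and $b_u$ otherwise. If $u$ and $u'$ first differ at position $s$, then
$$\langle f_u,f_{u'}\rangle=\frac{s-1+\langle u_s,u'_s\rangle}{2\ell}<\frac12.\tag{16}$$

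Values of (16) belonging to different $s$ differ by at least $1/(4\ell)\ge1/d$. Suppose that $d+1$ concepts have correlations in an interval of length $1/(d+1)$. Then all pairs first differ at the same position. This gives $d+1$ distinct members of $\mathcal K$ with correlations in an interval of length $2\ell/(d+1)$. In both cases below we show that no such members exist, so $d_0\le d$.

By (16) and the triangle inequality, no output has accuracy $3/4$ for two targets. Fix a deterministic oracle. For some choice of its random bits, the learner succeeds on half of the targets. It must then have at least $|\mathcal K|^\ell/2$ different transcripts.

(i) Let $r=\lfloor d/4\rfloor$ and $\ell=\lfloor\sqrt{d/8}\rfloor$. By Hoeffding's inequality and a greedy choice, there is a suitable class $\mathcal K$ of $2^{\Omega(r)}$ concepts on $r$ equally likely points.

Suppose that $t=d+1$ of them had correlations in an interval of length $2\ell/t$. Subtract one of these correlations, say $a$, from every entry of their Gram matrix. The resulting symmetric matrix $B$ has rank at most $r+1$. On the other hand,
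$$\operatorname{rank}B\ge\frac{(\operatorname{tr}B)^2}{\|B\|^2}\ge\frac{t^2(1-a)^2}{t(1-a)^2+4\ell^2}>\frac t2\ge r+1,$$
a contradiction.

An oracle that rounds to multiples of $2\tau$ allows at most $(1/\tau+2)^q$ transcripts of $q$ queries. Since $\ell\log|\mathcal K|=\Omega(d^{3/2})$, the bound follows.

(ii) Let $\mathcal K$ consist of $d$ uncorrelated concepts, so that it has no $d+1$ distinct members, and let $\ell=\lfloor d/4\rfloor$. By (16), the exact answer to a proper query is equivalent to the length of its common prefix with the target.

The running maxima of these lengths determine the transcript. Indeed, an answer that does not raise the maximum can be computed from the prefix already known. So $q$ queries allow at most $\binom{q+\ell}{\ell}\le(e(q+\ell)/\ell)^\ell$ transcripts. Comparing with $d^\ell/2$ gives $q\ge\ell(d/(2e)-1)=\Omega(d^2)$. □

The class $\mathcal F_1$ also shows that the exponent $3/2$ in Theorem 8 and Corollary 9 cannot be lowered. Theorems 11 and 13, together with [18, Theorem 7], determine the worst case for separated classes when queries and inverse tolerance are charged equally.

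**Corollary 14.** *Fix $0<\epsilon\le1/4$. Among the $\epsilon/2$-separated classes with $d_0(\mathcal F,1-\epsilon/2)\le d$, the largest value of*
$$\min\{s:\ \mathrm{SLC}_{\mathcal F,\mathcal H}(1/s,\,1-\epsilon)\le s\}$$
*is $\tilde\Theta(d^{3/2})$ for $\mathcal H=\mathcal C(X)$, and $\Theta(d^2)$ for $\mathcal H=\mathcal F$.*

## 8 Open Problems

We do not know whether the term $\sqrt\epsilon\,d^2$ in Theorem 12 is necessary, or whether that theorem holds for deterministic learners. Corollary 9 has no such term. It arises in our proof because the learner may spend queries on distinguishing concepts that are already close to each other.

It is also open whether $\tilde O(d^{3/2})$ queries suffice at tolerance $\tilde\Omega(1/d)$, even for separated classes.
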